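# Tight smoothed complexity of local minimization with a proximal oracle for regular piecewise quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized optimization deals with costs $f+g\circ c$ whose nonconvex term $g$ is accessed through its proximal mapping. A random linear perturbation removes degenerate minimizers from semialgebraic problems, so one may hope that it makes local minimizers computable with polynomially many oracle calls. We show that it does not. We take $c=\mathrm{Id}$, $f$ smooth, and $g$ continuous and piecewise quadratic on a compact triangulated set in $\mathbb R^n$, with the data and the distortion of the triangulation bounded by $K$. For $K=n^{15}$, every randomized algorithm needs $n^{\Omega(\log n)}$ proximal evaluations to come within $1/K$ of a local minimizer, for any distribution of the perturbation in $[-1,1]^n$. Conversely, under a sufficiently diffuse perturbation, a proximal gradient method comes within $\epsilon$ of a strict local minimizer, with high probability, after $K^{O(\log n)}+K^{O(1)}\log(1/\epsilon)$ calls. For $K=n^{15}$, the smoothed oracle complexity of this class is therefore $n^{\Theta(\log n)}$.

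**AMS subject classifications.** 90C26, 90C60, 65K05, 68Q25.

## 1 Introduction

We ask how many oracle calls it takes to compute a local minimizer of the generalized program

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad f(x)+g(c(x)), \tag{P}
$$

where $f$ and $c$ are smooth, $g$ is lower semicontinuous, and no convexity is assumed. De Marchi [8] treats (P) by an implicit augmented Lagrangian (AL) method that accesses $g$ only through a proximal oracle. The theory there yields stationary points, that is, candidate minimizers, while the experiments suggest that the oracle helps to avoid poor candidates. It is natural to ask whether the oracle can deliver actual local minimizers at an affordable price.

In the worst case, locating a local minimizer is NP-hard even for a quadratic function on a simplex [1]. Such examples rely on degeneracy, which is fragile. After almost every linear perturbation (*tilt*), each local minimizer of a semialgebraic function has quadratic growth and lies on an identifiable manifold [11]. The quantitative question is that of smoothed analysis [20]: does a random tilt of inverse polynomial size make the cost polynomial?

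The answer is negative, already for $c=\mathrm{Id}$ and well-conditioned piecewise quadratic $g$. We thus consider

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad \varphi_v(x):=f(x)+g(x)-\langle v,x\rangle \tag{P$_v$}
$$

under the following blanket assumption. Here $\Sigma$ is an abstract simplicial complex on a finite vertex set $\mathcal V\subset\mathbb R^n$, that is, a family of nonempty subsets (*faces*) closed under taking nonempty subsets. We write $|\Sigma|$ for the set of probability vectors on $\mathcal V$ whose support is a face. We also set $x(\lambda):=\sum_u\lambda_uu$ and $D:=x(|\Sigma|)$.

> **Assumption 1.** For an integer $K\ge\max\{n,100\}$:
>
> (i) all vertices have norm at most $K$, and $\|\lambda-\lambda'\|_1\le K\|x(\lambda)-x(\lambda')\|$ for all $\lambda,\lambda'\in|\Sigma|$;
>
> (ii) $g=\infty$ outside $D$, and $g(x(\lambda))=\sum_{u,w}a(u,w)\lambda_u\lambda_w$ on $|\Sigma|$, with symmetric coefficients $|a(u,w)|\le K$;
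>
> (iii) $f$ is $C^3$, and $|f|$ and the norms of its first three derivatives are at most $K$ on $\operatorname{conv}D$.

Condition (i) excludes tiny simplices, thin angles and narrow gaps. The number of simplices may be exponential. The oracles are those of [8]:

- given $x$, the value $f(x)$ and the gradient $\nabla f(x)$;
- given $w$ and any $\gamma>0$, a point $z\in\operatorname{prox}_{\gamma g}(w)$ and the value $g(z)$.

For definiteness, $z$ is the lexicographically smallest proximal point. Algorithms know $v$ and $K$ and use exact real arithmetic. Our main result is the following.

> **Theorem 1.1.** Let $n$ be sufficiently large and $K=n^{15}$. There are a quadratic function $f$ and a finite family $\mathcal G$ of functions $g$, all satisfying Assumption 1 with the same complex, with the following property. Let $v$ have any distribution on $[-1,1]^n$, and let a randomized algorithm make at most $n^{(\log_2n)/5}$ proximal calls. Then, for some $g\in\mathcal G$, its output lies within distance $1/K$ of a local minimizer of (P$_v$) with probability at most $2^{-\sqrt n/12}$.

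The order of the exponent is sharp.

> **Theorem 1.2.** Let Assumption 1 hold. Suppose that $\mathbb P(\|v\|>K)\le1/K$ and that, for every $w\in\mathbb R^n$, the laws of $v$ and $v+w$ have total variation distance at most $K\|w\|$. With probability at least $1-4/K$, Algorithm 4.1 converges to a strict local minimizer of (P$_v$) and, for every $\epsilon\in(0,1)$, is within distance $\epsilon$ of it after
> $$K^{C\log(2n)}+K^C\log(1/\epsilon)$$
> oracle calls. Here $C$ is an absolute constant.

For example, let $K=n^{15}$ and let $v$ be uniform on $[-\sigma,\sigma]^n$ with $1/n\le\sigma\le1$. Then $n^{\Theta(\log n)}$ calls are necessary and sufficient to come within $1/K$ of a local minimizer with probability $2/3$. The same holds for $v\sim N(0,\sigma^2I)$ with $1/K\le\sigma\le1/n$, since this vector leaves $[-1,1]^n$ with probability at most $1/n$.

**Outline.** Sections 1.1 and 1.2 discuss earlier work and the ideas behind the proofs. Section 2 collects basic tools. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4. Section 5 concludes.

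### 1.1 Related Work

Local rates for the implicit AL method are obtained in [9] near a point that is assumed to satisfy second-order conditions. Generic properties of tilted problems [11] lead to asymptotic convergence to local minimizers for perturbed subgradient methods on tame, Clarke regular problems [7]. These results do not bound the work done before the local regime begins.

Worst-case hardness is known for local minimizers [1, 21], for KKT points of quadratic programs [13], and for second-order stationarity under constraints [17]. These results concern unperturbed instances.

Cortild and Cartis [6] study smoothed complexity for convex and gradient-dominated functions. In combinatorial local search there are polynomial smoothed bounds under structural assumptions [15], a quasi-polynomial upper bound for the flip heuristic [12], and a superpolynomial lower bound for the 3-flip heuristic [18]. The last concerns one algorithm. Smoothed hardness for all algorithms is known for Nash equilibria under a complexity hypothesis [5]. We know of no earlier superpolynomial smoothed lower bound for local minimization that holds for all oracle algorithms and is matched by an upper bound.

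Several familiar ideas enter the proofs. Secrets revealed one at a time are standard in oracle lower bounds [2, 4], and encoding a computation by improving bit flips goes back at least to [19]. We also use the rounding behind Freudenthal's triangulation [14], the incoherence of spikes and characters [10], and active manifold identification [16]. Lemma 4.4 is a higher-rank form of the isolation arguments in [3], and rank is traded against a union bound in the spirit of [12].

### 1.2 Approach and Contributions

A long descent path must have small slopes, and a random tilt destroys small slopes. Assumption 1 also forbids placing a maze at a microscopic scale of $D$. To get past both obstacles,

- we construct instances that *measure and cancel their own tilt* at every local minimizer.

The instance has several levels. Each one removes a further polynomial factor of the tilt acting on the levels after it, and needs about as many coordinates as all of them together. This allows $\Theta(\log n)$ levels. The small scales arise as barycentric weights, so the triangulation stays well conditioned. On these levels we run a recursive counter with $n^{\Theta(\log n)}$ steps.

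The proximal oracle solves a global nonconvex problem and could skip through the counter. Therefore

- we show that any proximal call, with any stepsize, advances the counter by at most one step, except with negligible probability.

Evaluating the implicit AL function or its surrogate gradient costs one proximal call. Theorem 1.1 thus covers the method of [8] with any subsolver and any multiplier or penalty rule. Finally,

- we match the lower bound by tracking approximate stationary points while the tilt performs a random walk that ends at $v$.

In that analysis, the logarithm of the number of nearly stationary faces halves from one scale to the next. This mirrors the halving of the block sizes in the lower bound.

## 2 Notation and Fundamentals

### 2.1 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is a vector of ones, and $\operatorname{ham}$ is the Hamming distance. The proximal mapping is
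$$\operatorname{prox}_{\gamma g}(w):=\operatorname*{argmin}_x\Big\{g(x)+\frac1{2\gamma}\|x-w\|^2\Big\}.$$
The letter $C$ denotes absolute constants that may change between occurrences.

By Assumption 1(i), each $x\in D$ has unique barycentric coordinates $\lambda(x)$, and faces have at most $n+1$ vertices. For a face $G$, let $P_G$ be the orthogonal projector onto the direction space of $\operatorname{aff}G$. Let $g_G$ and $\psi_G$ be the restrictions of $g$ and $f+g$ to $\operatorname{conv}G$, with derivatives taken within $\operatorname{aff}G$. Then $\|\nabla^2g_G\|\le2K^3$, and $\nabla^2\psi_G$ is $K$-Lipschitz.

Assumption 1 covers many familiar models. Let $D\subset[-R,R]^n$ be any union of faces of unit cubes of $\mathbb Z^n$. Take for $\lambda(x)$ the law of $\lceil x-s\mathbf 1\rceil$, with $s$ uniform on $[0,1)$. Then (i) holds once $K\ge\sqrt n\max\{R,2\}$. This includes bound, complementarity, vanishing, cardinality and integrality constraints on bounded variables. Moreover, every continuous function on $D$ that is quadratic on each simplex and bounded by $K/3$ has the form (ii). Its coefficients are determined by its values at vertices and edge midpoints.

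### 2.2 Stationarity Concepts

The *reduced cost* of a vertex $u$ at $x\in D$ is
$$
\pi_u(x,v):=\langle\nabla f(x)-v,u-x\rangle+2\sum_wa(u,w)\lambda_w(x)-2g(x).
$$
It is $K^C$-Lipschitz in $(x,v)$ for $\|v\|\le2K$, and $\sum_u\lambda_u(x)\pi_u(x,v)=0$. Taylor's formula and Assumption 1(i) give

$$
\Big|\varphi_v(x')-\varphi_v(x)-\sum_u\lambda_u(x')\pi_u(x,v)\Big|\le K^C\|x'-x\|^2\qquad(x,x'\in D), \tag{2.1}
$$

$$
\|\nabla\psi_G(x)-P_Gv\|\le K\max_{u\in G}|\pi_u(x,v)|\qquad(x\in\operatorname{conv}G). \tag{2.2}
$$

For $\gamma\in[K^{-4}/2,K^{-4}]$, a *step* from $x\in D$ with tilt $v$ produces
$$
x^+\in\operatorname{prox}_{\gamma g}\big(x-\gamma(\nabla f(x)-v)\big).
$$
It decreases $\varphi_v$ by at least $\|x^+-x\|^2/(4\gamma)$. With $y:=(x-x^+)/\gamma-\nabla f(x)+v$, the definition of the proximal mapping gives, for all $x'$,

$$
g(x')\ge g(x^+)+\langle y,x'-x^+\rangle-\frac{\|x'-x^+\|^2}{2\gamma},\qquad
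\|y+\nabla f(x^+)-v\|\le K^C\|x^+-x\|. \tag{2.3}
$$

> **Lemma 2.1.** Let $\|v\|\le2K$ and $\|x^+-x\|\le\eta$. Write $\lambda=\lambda(x^+)$ and $\pi_u=\pi_u(x^+,v)$.
>
> (i) If $\lambda_u>0$, then $|\pi_u|\le K^C\eta$.
>
> (ii) Let $0<\varepsilon\le K^{-2}$ and $\eta\le\varepsilon^2$. Let $G\subseteq\operatorname{supp}\lambda$ contain every vertex of weight greater than $\varepsilon$. Then $\pi_u\ge-K^C\varepsilon$ whenever $G\cup\{u\}\in\Sigma$.

*Proof.* By (2.1) and (2.3), every $x'\in D$ satisfies
$$\sum_u\lambda_u(x')\pi_u\ge-K^C\big(\eta\|x'-x^+\|+\|x'-x^+\|^2\big).$$
For (i), take $x'=x^+\pm t(u-x^+)$ and let $t\downarrow0$. For (ii), restrict $\lambda$ to $G$, rescale it to total weight $1-\varepsilon$, and add weight $\varepsilon$ at $u$. The resulting point is within $K^C\varepsilon$ of $x^+$. Together with (i), this gives $\varepsilon\pi_u\ge-K^C(\eta+\varepsilon^2)$. ∎

## 3 Lower Bound

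Throughout this section $J$ is a sufficiently large integer, and
$$
b:=2^J,\qquad M:=b^2,\qquad\zeta:=b^{-8},\qquad\delta:=b^{-9},\qquad d_j:=\tfrac12M^{1-j},\qquad\rho_j:=8^j .
$$
Note that $\rho_J=b^3$. We work in dimension $n=8b(b-1)$ and treat other dimensions at the end.

### 3.1 The Domain

Split the coordinates into blocks $V_1,\dots,V_J$ with $|V_j|=8b\,2^{J-j}$. The union $V_{>j}$ of the blocks after $V_j$ has $|V_j|-8b$ elements.

A *state* $z_j$ of level $j$ is a vector with **at most one noninteger entry**. It consists of

- one *digit* in $[-M,M]$ for each coordinate in $V_{>j}$;
- four *registers* $\mathsf Q_j,\mathsf P_j,\mathsf R_j,\mathsf A_j\in[0,1]^b$.

A state has fewer than $|V_j|$ entries. We can therefore assign to its entries distinct nonconstant columns of the Sylvester–Hadamard matrix of order $|V_j|$. Let $H_j$ be the matrix of these columns. They have entries $\pm1$ and are orthogonal to each other and to $\mathbf 1$. Any two of them show each pair of signs in exactly a quarter of the rows.

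A *configuration* consists of *masses* $1\ge t_1\ge\dots\ge t_J\ge0$, states $z_j$, and *spurs* $\sigma_j\in\mathbb R^{V_j}$. Each spur has at most one nonzero entry and satisfies $\|\sigma_j\|\le t_j$. Regarding all vectors as elements of $\mathbb R^n$, set

$$
y_j:=\frac{t_j}M\,(\text{digits of }z_j),\qquad
X_j:=t_j(\mathbf 1_{V_j}+\zeta H_jz_j)+\delta\sigma_j+y_j,\qquad
x:=\sum_{j=1}^JX_j. \tag{3.1}
$$

Let $D$ be the set of all such $x$. Since $\zeta nM\le8b^{-4}$, we have $\|X_j\|_\infty\le1.01\,t_j$.

The displacement $y_j$ exposes level $j$ to the tilt on $V_{>j}$. The term $\zeta H_jz_j$ makes the state readable from $x$. The spurs will be used against the oracle.

The *rounding* of a configuration is the following step function $\omega$ on $[0,1)$. Level $j$ is absent from $\omega(s)$ if $s\ge t_j$. Otherwise it has mass $1$, the integer state
$$z_j(s):=\lceil z_j-(s/t_j)\mathbf 1\rceil,$$
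and the spur $\sigma_j/\|\sigma_j\|$ if $s<\|\sigma_j\|$, or $0$ if not. Since (3.1) is linear in $(t_j,t_jz_j,\sigma_j)_j$, the point $x$ is the average of the points of the configurations $\omega(s)$.

Roundings are exactly the step functions with these three properties:

- the levels are present on nested initial intervals;
- each $z_j(\cdot)$ is constant or drops once by a coordinate vector;
- each spur equals a signed coordinate vector on an initial interval and vanishes afterwards.

Changing the lengths of the steps, possibly to zero, preserves these properties. Hence the ranges of roundings form a simplicial complex $\Sigma$, and $|\Sigma|$ is the set of laws of roundings.

> **Lemma 3.1.** If two configurations have points $x,x'$ and roundings $\omega,\omega'$, then $\{\omega\ne\omega'\}$ has measure at most $b^{21}\|x-x'\|_\infty$. In particular, Assumption 1(i) holds for $K\ge2b^{21}$.

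*Proof.* Let $\Delta:=\|x-x'\|_\infty$ and $\bar t_j:=\max\{t_j,t_j'\}$. A level with $\bar t_j\le b^{20}\Delta$ contributes at most $b^{20}\Delta$ to the measure. The other levels form an initial segment, and we now consider only these.

Put $\alpha_j:=t_j-t_j'$ and $e_j:=t_j'(z_j-z_j')$, so that $t_jz_j-t_j'z_j'=\alpha_jz_j+e_j$. We prove by induction that $e_j$ has at most two nonzero entries and that

$$
|\alpha_j|+\zeta\|e_j\|_1\le2\cdot3^{j-1}\Delta. \tag{3.2}
$$

Let $q:=\alpha_j\mathbf 1+\zeta H_je_j$. On the block $V_j$, (3.1) gives

$$
q=x-x'-\alpha_j\zeta H_jz_j-\delta(\sigma_j-\sigma_j')-\frac1M\sum_{i<j}(\alpha_iz_i+e_i), \tag{3.3}
$$

where the sum uses the digits indexed by $V_j$. By orthogonality, $|\alpha_j|\le\|q\|_\infty$ and $\zeta\|e_j\|_\infty\le\|q\|_\infty$. The induction hypothesis bounds the sum in (3.3) by $b^{10}\Delta$. Therefore
$$\|q\|_\infty\le\Delta+\tfrac12\|q\|_\infty+2\delta\bar t_j+b^{10}\Delta,$$
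and so $\|q\|_\infty\le5\delta\bar t_j$. It follows that $t_j'\ge\bar t_j/2$ and $\|z_j-z_j'\|_\infty\le10/b<1$. The two states thus differ only where one of them is noninteger, which proves the sparsity of $e_j$.

Now discard the at most $2J$ rows of (3.3) that meet a spur or some $e_i$ with $i<j$. Since $2J<|V_j|/4$, there is a remaining row in which all summands of $q$ have the same sign. In that row,
$$|\alpha_j|+\zeta\|e_j\|_1\le\Delta+\tfrac12|\alpha_j|+\sum_{i<j}|\alpha_i|.$$
This proves (3.2).

Returning to (3.3), we obtain $\|\sigma_j-\sigma_j'\|_1\le2b^{20}\Delta$. At level $j$, the roundings differ on a set of measure at most $2|\alpha_j|+\|e_j\|_1+\|\sigma_j-\sigma_j'\|_1$. Summing over the levels proves the first claim.

The laws of $\omega$ and $\omega'$ are then within $2b^{21}\Delta$ in $\ell_1$, and all vertices have norm at most $b^2$. ∎

### 3.2 The Cost Function

Build a tree as follows. The root has depth $0$ and is *open*. Every open node $\nu$ of depth less than $J-1$ has children $(\nu,1),\dots,(\nu,b)$. The first $b-1$ children are open, and the last is a leaf that is not open. For an open node $\nu$ other than the root, $\nu^+$ denotes its next sibling.

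Number the nodes $0,1,\dots,N$ in depth-first preorder. Then $2^{(J-1)^2}\le N\le2^{J^2}$, and node $N$ is the last child of the root. Each node $\nu\ne0$ carries a *key* $k(\nu)\in\{0,1\}^b$. The family $\mathcal G$ has one member for each choice of keys.

An integer state of level $j$ *serves* an open node $\nu$ of depth $j-1$ if $\mathsf Q_j=k(\nu)$. Every integer state of level $1$ serves the root. The *reward* of an integer state is
$$\Gamma_j:=\Gamma_j'+2M^2\Gamma_j'',$$
where the maximum of an empty set is $0$ and:

- $\Gamma_j'$ is the maximum of $5b^2i-4b\operatorname{ham}(\mathsf R_j,k(\nu,i))$ over all served nodes $\nu$ and all children $(\nu,i)$ such that $i=1$ or $k(\nu,i)\in\{\mathsf R_j,\mathsf A_j\}$;
- $\Gamma_j''$ is the maximum of $b-\operatorname{ham}(\mathsf P_j,k(\nu^+))$ over all served nodes $\nu\ne0$ such that $j=J$ or $\mathsf R_j=k(\nu,b)$.

Thus $0\le\Gamma_j\le5b^3+2bM^2\le3b^5$. Consecutive levels are joined by the *link*
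$$
B_j:=3b\operatorname{ham}(\mathsf R_j,\mathsf Q_{j+1})+\operatorname{ham}(\mathsf A_j,\mathsf P_{j+1})\qquad(1\le j<J),
$$
which does not depend on the keys. We set $B_0=B_J=0$.

Informally, level $j$ receives a request in $\mathsf Q_j$. It sends the keys of the children through $\mathsf R_j$, one after another, and receives each next key in $\mathsf A_j$. After the last child, it writes its own reply in $\mathsf P_j$.

Let $U_j:=\{s<t_j: s\ge\|\sigma_l\|\text{ for all }l\le j\}$. Define

$$
\begin{aligned}
h(x):={}&\sum_{j=1}^J\Big[\frac{b^{10}}2(t_j-d_j)^2+t_j\|\sigma_j\|+\frac{\rho_j}{2M^2}\int_0^{t_j}\!\!\int_0^{t_j}1_{\{z_j(s)\ne z_j(s')\}}\,ds\,ds'\Big]\\
&+\sum_{j=1}^J\rho_j\Big[\tfrac12\|y_j\|^2+\Big\langle y_j,\sum_{i>j}X_i\Big\rangle\Big]\\
&+M\sum_{j=1}^{J-1}\int_0^{t_j}\!\!\int_0^{t_{j+1}}B_j\big(z_j(s),z_{j+1}(s')\big)\,ds'\,ds-\sum_{j=1}^Jt_j\int_{U_j}\Gamma_j(z_j(s))\,ds .
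\end{aligned} \tag{3.4}
$$

The first line favors masses $d_j$, zero spurs and integer states. The second line cancels the tilt. The third runs the counter. Finally, with $\Lambda:=b^{24}$, set
$$
f(x):=-\tfrac\Lambda2\|x\|^2,\qquad g(x):=h(x)+\tfrac\Lambda2\|x\|^2\ \text{ on }D,\qquad g:=\infty\ \text{ elsewhere}.
$$

The quantities $t_j$, $\|\sigma_j\|$, $y_j$, $X_j$ and $\int_{U_j}\Gamma_j$ are integrals of functions of $\omega(s)$. Hence $g=\iint a(\omega(s),\omega(s'))\,ds\,ds'$ for a symmetric kernel with $|a|\le b^{29}$. By Lemma 3.1, $g$ is well defined and Assumption 1 holds for $K\ge b^{30}$. On $D$ we have $\varphi_v=h-\langle v,\cdot\rangle$.

### 3.3 Local Minimizers

Define the *residual tilt* $r_j:=v-\sum_{1\le i<j}\rho_iy_i$. The second line of (3.4) and the tilt term add up to

$$
\sum_{j=1}^J\Big[\frac{\rho_j}2\|y_j\|^2-\langle r_j,X_j\rangle\Big]. \tag{3.5}
$$

> **Lemma 3.2.** Let $\|v\|_\infty\le1$. At every local minimizer of $\varphi_v$ and for every $j$, the state $z_j$ is integer, $\sigma_j=0$, and
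> $$|t_j-d_j|\le d_j/b,\qquad|(r_j)_p|\le\rho_jd_j/2\quad\text{for }p\in V_j\cup V_{>j}. \tag{3.6}$$

*Proof.* We use induction on $j$. To start it, put $t_0:=1$ and $r_0:=v$. Step 1 with $j=0$ then gives (3.6) for $j=1$, because $r_1=v$.

*Step 1: the masses after level $j$.* Let $j=0$, or let (3.6) hold for some $j<J$. Then $d_{j+1}<t_j\le2d_j$. For $i>j$, we have $t_i\le2d_j$, and the entries of $r_i$ on $V_{>j}$ are at most $3b^3d_j$ in absolute value.

Modify the rounding at levels after $j$, on a set of measure $\varepsilon$. This changes (3.5) by $O(Jnb^3d_j\varepsilon)$. It changes the spur, integrality, link and reward terms by $O(Jb^5d_j\varepsilon)$. Apart from the terms $\frac12b^{10}(t_i-d_i)^2$, the objective therefore changes by at most $b^7d_j\varepsilon$.

Suppose $t_i>d_i$ for some $i>j$. On $[t_i-\varepsilon,t_i)$, delete all levels $l\ge i$ with $t_l=t_i$. For small $\varepsilon$ the result is a rounding, and the mass terms decrease at rate at least $b^{10}(t_i-d_i)$. Local minimality gives
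$$t_i\le d_i+b^{-3}d_j=d_i+d_{j+1}/b.$$
If $t_{j+1}<d_{j+1}$, extend level $j+1$ by repeating its last value, or by any integer state if it is absent. This gives $t_{j+1}\ge d_{j+1}-d_{j+1}/b$. Hence

$$
|t_{j+1}-d_{j+1}|\le d_{j+1}/b,\qquad\sum_{i>j}t_i\le1.1\,d_{j+1}. \tag{3.7}
$$

*Step 2: the spur and the state of level $j$.* Let (3.6) hold for $j\ge1$, and let the earlier spurs vanish. Shortening a nonzero $\sigma_j$ decreases $t_j\|\sigma_j\|$ at rate $t_j$. It increases (3.5) at rate at most $\delta\rho_jd_j/2<t_j$. It can only enlarge the sets $U_i$, and rewards are nonnegative. Thus $\sigma_j=0$.

Suppose $z_j$ has a noninteger entry, and let $\mu\in(0,t_j)$ be the mass that is rounded up. The link and reward terms are affine in $\mu$. The sum (3.5) has second derivative at most $\rho_j/M^2$. The integrality term equals $\rho_j\mu(t_j-\mu)/M^2$. The objective is therefore strictly concave in $\mu$, contradicting local minimality. So $z_j$ is integer.

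*Step 3: the next residual.* Let $p\in V_{>j}$. If the digit indexed by $p$ equals $M$, then $(r_{j+1})_p=(r_j)_p-\rho_jt_j<0$. Otherwise we may move a small mass of level $j$ to the state in which this digit is larger by one. The derivative of the objective along this move is
$$
\frac{\rho_jt_j}{M^2}+\frac1M\Big(\rho_j\sum_{i>j}(X_i)_p-(r_{j+1})_p\Big)-\zeta\langle r_j,H_j^{p}\rangle,
$$
where $H_j^p$ is the column assigned to the digit. This derivative is nonnegative. By (3.6) and (3.7),
$$
(r_{j+1})_p\le\frac{\rho_jt_j}M+1.01\,\rho_j\sum_{i>j}t_i+\tfrac12M\zeta n\rho_jd_j\le3\rho_jd_{j+1}\le\tfrac12\rho_{j+1}d_{j+1}.
$$
The lower bound is symmetric. Together with (3.7), this is (3.6) for $j+1$. ∎

With the tilt cancelled, the counter cannot stop early.

> **Lemma 3.3.** Let $\|v\|_\infty\le1$ and let the keys be distinct. Every local minimizer of $\varphi_v$ has $\mathsf R_1=k(N)$.

*Proof.* By Lemma 3.2, all states are integer and all spurs vanish. Move a small mass of level $j$ to the state with one register bit flipped, and let $\Delta$ denote the change caused by the flip. The rewards and links contribute
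$$-t_j\Delta\Gamma_j+Mt_{j+1}\Delta B_j+Mt_{j-1}\Delta B_{j-1}$$
to the derivative. The remaining terms contribute at most $\rho_jt_j/M^2+\zeta n\rho_jd_j\le d_j/100$. After division by $d_j$, the derivative is thus

$$
-\Delta\Gamma_j+\Delta B_j+M^2\Delta B_{j-1}, \tag{3.8}
$$

up to a relative error $1/b$ in each term and an absolute error $1/100$. At a local minimizer, no flip has a negative derivative.

First, $\mathsf Q_{j+1}=\mathsf R_j$ for all $j<J$. Otherwise, correcting a bit of $\mathsf Q_{j+1}$ gains $3bM^2$ in (3.8) at level $j+1$, and loses at most $2bM^2+5b^3$.

We now prove the following claim by downward induction on $j$:

*If level $j$ serves $\nu$, then $\mathsf R_j=k(\nu,b)$ when $j<J$, and $\mathsf P_j=k(\nu^+)$ when $j>1$.*

Let $j<J$, and let the child $(\nu,i)$ attain the maximum in $\Gamma_j'$. Suppose $\mathsf R_j\ne k(\nu,i)$. Then also $\mathsf R_j\ne k(\nu,b)$, since otherwise $(\nu,b)$ would be the only maximizer. Hence $\Gamma_j''=0$. Correcting a bit of $\mathsf R_j$ keeps $(\nu,i)$ admissible, so it gains at least $4b$ in the reward. It loses at most $3b$ in the link, a contradiction. Thus $\mathsf R_j=k(\nu,i)$ and $\Gamma_j'=5b^2i$.

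Suppose $i<b$. Then level $j+1$ serves $(\nu,i)$, and by induction $\mathsf P_{j+1}=k(\nu,i+1)$. A flip of $\mathsf A_j$ cannot decrease $\Gamma_j$, because $(\nu,i)$ stays admissible through $\mathsf R_j$. A flip towards $\mathsf P_{j+1}$ gains $1$ in the link. Hence $\mathsf A_j=k(\nu,i+1)$. But then
$$\Gamma_j'\ge5b^2(i+1)-4b^2>5b^2i,$$
a contradiction. So $i=b$.

Now let $j>1$. Either $j=J$ or $\mathsf R_j=k(\nu,b)$, so $\Gamma_j''=b-\operatorname{ham}(\mathsf P_j,k(\nu^+))$. Correcting a bit of $\mathsf P_j$ would gain $2M^2$ and lose at most $M^2$. Hence $\mathsf P_j=k(\nu^+)$.

This proves the claim, and its case $j=1$ is the lemma. ∎

### 3.4 The Proximal Oracle

Completing the square shows that a proximal call minimizes
$$
\Phi(x):=h(x)+\tfrac{\Lambda'}2\|x-w\|^2
$$
over $D$, where $w$ and $\Lambda'=\Lambda+1/\gamma$ are determined by the query. Call a string *exposed* at $x$ if it is a register of $z_j(s)$ for some $j$ and some $s\in U_j$. The rewards in $h(x)$ are evaluated only on exposed strings.

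> **Lemma 3.4.** For each query there is a list $\mathcal L\subseteq\{0,1\}^b$ with $|\mathcal L|\le2^{11J^3}$, depending only on the query, with the following property. For any reward functions with values in $[0,3b^5]$, every string exposed at a minimizer of $\Phi$ belongs to $\mathcal L$.

*Proof.* Consider a minimizer with $U_j\ne\emptyset$, and let $l\le j$. Then $\|\sigma_l\|<t_j\le t_l$. As a function of $\sigma_l$ alone, $\Phi$ has the form
$$
\Lambda'\Big(\delta\langle q_l,\sigma_l\rangle+\tfrac12\delta^2\|\sigma_l\|^2\Big)+\chi(\|\sigma_l\|),
$$
where, on the block $V_l$,
$$
q_l:=t_l(\mathbf 1+\zeta H_lz_l)+\sum_{i<l}(1+\rho_i/\Lambda')\,y_i-w .
$$
Up to a constant, $\chi$ collects the spur term and the rewards of the levels from $l$ on. These levels have mass at most $t_l$, so $\chi$ is $b^6t_l$-Lipschitz.

If $\sigma_l\ne0$, optimality of its direction gives $\langle q_l,\sigma_l\rangle=-\|q_l\|_\infty\|\sigma_l\|$. If $\sigma_l=0$, we may choose such a direction. In both cases the spur can be lengthened in this direction, and doing so cannot decrease $\Phi$. Hence

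$$
\|q_l\|_\infty\le\delta t_l+\frac{b^6t_l}{\Lambda\delta}=2\delta t_l<\tfrac12\zeta t_l . \tag{3.9}
$$

We now count the states compatible with (3.9). Write $t_lz_l=t_lz_l^\circ+\mu_l\mathbf e_{p_l}$, where $z_l^\circ=\lfloor z_l\rfloor$ and $\mathbf e_{p_l}$ is a coordinate vector. Fix $p_1,\dots,p_l$ and $z_1^\circ,\dots,z_{l-1}^\circ$. Average $q_l$ against the column assigned to an entry $p$. By (3.9),
$$
\big|\zeta t_l(z_l^\circ)_p-L_p(t,\mu)\big|<\tfrac12\zeta t_l,
$$
where $L_p$ is a fixed affine function of $(t,\mu)\in\mathbb R^{2J}$. Thus $z_l^\circ$ is determined by the signs of the affine functions $L_p-\zeta t_l(i+\frac12)$, for integers $-M\le i<M$. There are at most $2Mn$ such functions.

Any $m$ affine functions on $\mathbb R^d$ have at most $(2m+1)^d$ sign patterns. So there are at most $b^{10J}$ possibilities for $z_l^\circ$. In total, there are at most $(nb^{10J})^J$ possibilities for $(p_l,z_l^\circ)_{l\le j}$. Each exposes at most eight strings at level $j$. Summing over $j$ gives at most $b^{11J^2}=2^{11J^3}$ strings. ∎

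*Proof of Theorem 1.1.* Choose the keys independently and uniformly. Fix $v$ and the random choices of the algorithm, and suppose it makes at most $N-2$ proximal calls.

Each candidate in the maxima defining $\Gamma_j'$ and $\Gamma_j''$ requires certain keys to appear in registers, and measures the distance to one target key. In preorder, the number of the target exceeds the largest required number by at most one, where we take that number to be $0$ if no key is required. Indeed:

- $(\nu,1)$ directly follows $\nu$;
- for $i>1$, the target $(\nu,i)$ is itself required;
- $\nu^+$ directly follows $(\nu,b)$, or follows $\nu$ when $\nu$ has depth $J-1$.

Let $g^{(q)}$ be obtained by keeping only the candidates whose required keys have numbers at most $q$. It depends only on the keys numbered up to $q+1$.

Simulate the algorithm, answering its $q$-th call with $g^{(q)}$. The $q$-th query and its list $\mathcal L_q$ then depend only on the keys numbered up to $q$. Except with probability $N^22^{11J^3-b}$, no list $\mathcal L_q$ contains a key with number greater than $q$.

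In that case, apply Lemma 3.4 to both $g$ and $g^{(q)}$. The two proximal objectives agree at every minimizer of either one. They therefore have the same minimizers, and $g=g^{(q)}$ at these points. The simulation coincides with the true run.

The simulated output is independent of $k(N)$. Consider two configurations with $t_1\ge0.49$, integer $z_1$, and different $\mathsf R_1$. By Lemma 3.1, their points are at distance at least $0.49\,b^{-21}>2/K$. So the output is compatible with at most one value of $\mathsf R_1$. By Lemmas 3.2 and 3.3, success requires this value to be $k(N)$, unless two keys coincide. The probability of success is at most
$$
N^22^{11J^3-b}+N^22^{-b}+2^{-b}\le2^{-b/2}.
$$
After averaging over $v$ and the random choices of the algorithm, some fixed choice of keys obeys the same bound.

For general $n$, choose $J$ with $8b^2\le n<32b^2$ and pad $D$ with zero coordinates. For large $n$ we then have $n^{15}\ge b^{30}$, $b/2\ge\sqrt n/12$, and
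$$n^{(\log_2n)/5}\le2^{(2J+5)^2/5}\le N-2.\qquad∎$$

## 4 Descent Method with a Moving Tilt

This section proves Theorem 1.2. Its notation is independent of Section 3.

### 4.1 Algorithm

Let $p$ be a sufficiently large absolute integer. The constants $C$ below do not depend on $p$, except in the final count of oracle calls. Set
$$
\gamma:=K^{-4},\qquad\theta:=K^{-p},\qquad J:=1+\lceil\log_2n\rceil,\qquad\ell:=\theta^{4J+2},
$$
$$
r:=\ell^3,\qquad\eta:=\ell^4,\qquad T:=K^{-6}r^{-2}.
$$
A *run* repeats steps with stepsize $\gamma$ and a fixed tilt until $\|x^+-x\|\le\eta$. It returns this last $x^+$. All iterates are stored with their values of $f+g$.

> **Algorithm 4.1.**
>
> 1. Compute and store $x_0\in\operatorname{prox}_{\gamma g}(0)$. Draw $\tau$ uniformly from $\{T+1,\dots,2T\}$ and independent vectors $\xi_t\sim N(0,I)$. Put $v_t:=v-r(\xi_{t+1}+\dots+\xi_\tau)$ for $0\le t\le\tau$.
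> 2. For $t=1,\dots,\tau$, make two runs with tilt $v_t$. The first starts at $x_{t-1}$. The second starts at a stored point with the least value of $\varphi_{v_t}$. Call its result $x_t$.
> 3. From $x_\tau$, repeat steps with tilt $v$ and stepsize $\gamma/2$.

Every run terminates, by sufficient decrease. The point $x_t$ minimizes $\varphi_{v_t}$ among all points stored by time $t$.

### 4.2 Convergence Analysis

Given $\tau$ and the $\xi_t$, the vector $v_0$ is a translate of $v$. The joint law of $(v_0,\tau,\xi)$ is therefore within total variation distance $Kr\sqrt{2Tn}\le1/K$ of the law in which $v_0$ is distributed as $v$ and is independent of $(\tau,\xi)$.

At a cost of $2/K$ in probability, we may thus assume that $v_0$ is fixed, $\|v_0\|\le K$, and
$$v_t=v_0+r(\xi_1+\dots+\xi_t).$$
The target tilt is then $v=v_\tau$. For the analysis, we continue Step 2 up to time $3T$.

> **Lemma 4.2.** Let $1\le L\le T$ be an integer and $R:=r\sqrt L$. With probability at least $1-17K^{-3}$, we have $\|v_\tau-v_{\tau-L}\|\le K^2R$, and every point $x$ stored by time $\tau$ with $\varphi_{v_\tau}(x)\le\varphi_{v_\tau}(x_{\tau-L})$ satisfies $\|x-x_\tau\|\le K^{11}R$.

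*Proof.* Let $E_t:=\mathbb E\,\varphi_{v_t}(x_t)$. The increments of the tilt are centered and independent of the past. So $\mathbb E\,\varphi_{v_t}(x_s)=E_s$ for $s\le t$, and $E_t$ is nonincreasing. Assumption 1 gives $E_0-E_{3T}\le3K^2$.

Fix $t\in(T,2T]$. Among the points stored by time $t$ with $\varphi_{v_t}(x)\le\varphi_{v_t}(x_{t-L})$, let $x'$ be farthest from $x_t$. Put $\Delta_t:=\|x'-x_t\|$. Both $x_t$ and $x'$ are available at time $t+L$. Hence
$$
\varphi_{v_{t+L}}(x_t)-\varphi_{v_{t+L}}(x_{t+L})\ge\langle v_{t+L}-v_t,x'-x_t\rangle_+-\big[\varphi_{v_t}(x_{t-L})-\varphi_{v_t}(x_t)\big].
$$
Taking expectations gives $R\,\mathbb E\Delta_t\le\sqrt{2\pi}\,(E_{t-L}-E_{t+L})$. Averaging over $t$, we obtain
$$\mathbb E\Delta_\tau\le\frac{6\sqrt{2\pi}\,K^2L}{RT}\le16K^8R.$$
Markov's inequality, applied to $\Delta_\tau$ and to $\|v_\tau-v_{\tau-L}\|^2$, completes the proof. ∎

Next we show that many faces must span many directions.

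> **Lemma 4.3.** We have $\#\Sigma\le K^{4n}$. Moreover, let $G$ be a face, $u_0\in G$, and $\bar u:=(I-P_G)(u-u_0)$. Let $\mathcal F$ be a family of faces containing $G$, with $\#\mathcal F>K^{4(k-1)}$ for some $k\ge1$. Then $\bigcup\mathcal F$ contains $k$ vertices whose vectors $\bar u$ are independent and form a matrix with least singular value at least $K^{-4}$.

*Proof.* By Assumption 1(i), the barycenters of distinct faces are at least $1/(2K^2)$ apart. A packing argument gives the first claim.

For $F\in\mathcal F$, let $m_F$ be the mean of $\bar u$ over $F\setminus G$, with $m_G:=0$. Take $F\ne F'$. Starting from the barycenter of $G$, spread a small weight $\varepsilon$ uniformly over $F\setminus G$, or leave the point unchanged if $F=G$. Do the same for $F'$. Then adjust the weights on $G$ so that the two points have the same image under $P_G$. They now differ by $\varepsilon(m_F-m_{F'})$, while some barycentric coordinate differs by at least $\varepsilon/(n+1)$. Hence $\|m_F-m_{F'}\|\ge1/(2K^2)$.

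Among all sets of vectors $\bar u$ with $u\in\bigcup\mathcal F$, choose one, of size $m\ge0$, that maximizes $K^{3m}$ times the volume of its parallelotope. By maximality, every such $\bar u$ is within $K^{-3}$ of its span. Also, each chosen vector is at distance at least $K^{-3}$ from the span of the others. The latter property bounds the least singular value from below by $K^{-4}$.

The projections of the $m_F$ onto the span are $1/(4K^2)$-separated and lie in a ball of radius $2K$. So $\#\mathcal F\le(1+16K^3)^m\le K^{4m}$. Thus $m\ge k$, and any $k$ of the chosen vectors will do. ∎

The following estimate does not depend on the number of inequalities.

> **Lemma 4.4.** Consider finitely many affine functions $c_u-\langle\bar u,\cdot\rangle$ with $\|\bar u\|\le2K$. Let $\xi$ be Gaussian with covariance $R^2I$. The following event has probability at most $(K^C\varepsilon/R)^k$: all the functions are at least $-\varepsilon$ at $\xi$, and $k$ of them are at most $\varepsilon$ there and have independent gradients with least singular value at least $K^{-4}$.

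*Proof.* For $\xi$ in the event, write the $k$ vectors $\bar u$ as the rows of a matrix. Choose a set $I$ of $k$ columns with the largest absolute determinant. By Cramer's rule, this square submatrix has least singular value at least $K^{-5}$. Call its rows $b_1,\dots,b_k$.

Round $\sum_ib_i$ to a nearest point $q\in K^{-6}\mathbb Z^k$. Then $q=\sum_i\alpha_ib_i$ with all $\alpha_i\in[\frac12,\frac32]$. There are at most $K^{10k}$ possible labels $(I,q)$.

Let $\xi$ and $\xi'$ admit the same label and agree outside $I$. Put $d:=(\xi'-\xi)_I$. Then $\langle b_i,d\rangle\le2\varepsilon$ and $\langle b_i',d\rangle\ge-2\varepsilon$ for all $i$. The latter gives $\langle q,d\rangle\ge-3k\varepsilon$, and hence $\langle b_i,d\rangle\ge-12k\varepsilon$. Therefore $\|d\|\le K^8\varepsilon$.

Conditionally on the coordinates outside $I$, each label thus has probability at most $(K^8\varepsilon/R)^k$. It remains to sum over the labels. ∎

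Put $R_j:=\theta^{4j}$ and $\ell_j:=\theta^2R_j$, so that $\ell_J=\ell$. Let $\mathcal E$ be the event that

- $\|v_t\|\le2K$ for all $t\le2T$, and
- the conclusions of Lemma 4.2 hold for $L=1$ and for $L=L_j:=(R_j/r)^2$, $1\le j\le J$.

By Lemma 4.2 and Kolmogorov's maximal inequality, $\mathbb P(\mathcal E)\ge1-18K^{-2}$.

> **Proposition 4.5.** With probability at least $1-1/K$, the event $\mathcal E$ holds and $G:=\operatorname{supp}\lambda(x_\tau)$ satisfies
> $$\lambda_u(x_\tau)>\ell\quad(u\in G),\qquad\pi_u(x_\tau,v_\tau)>\ell\quad(u\notin G,\ G\cup\{u\}\in\Sigma). \tag{4.1}$$

*Proof.* Define the heavy vertices and the nearly stationary faces by
$$
G_t(\varepsilon):=\{u:\lambda_u(x_t)>\varepsilon\},\qquad
\mathcal F_t(\varepsilon):=\{F\in\Sigma:F\supseteq G_t(\varepsilon),\ |\pi_u(x_t,v_t)|\le\varepsilon\text{ for all }u\in F\}.
$$
Fix $1\le j\le J$, and write $s:=\tau-L_j$ and $R:=R_j$. On $\mathcal E$, weights and reduced costs change by at most $K^CR\le\ell_{j-1}/3$ between times $s$ and $\tau$. With Lemma 2.1(i), this gives

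$$
G_\tau(\ell_j)\in\mathcal F_\tau(\ell_j)\subseteq\mathcal F_s(2\ell_{j-1}/3)\subseteq\mathcal F_\tau(\ell_{j-1}). \tag{4.2}
$$

Condition on $\tau$ and on the history up to time $s$. Then $v_\tau$ is Gaussian with covariance $R^2I$. We claim that, for every face $G$ and every $k\ge1$,

$$
\mathbb P\big(\mathcal E,\ G_\tau(\ell_j)=G,\ \#\mathcal F_\tau(\ell_j)>K^{4(k-1)}\big)\le(K^C\theta)^k. \tag{4.3}
$$

On this event, delete the weights of $x_\tau$ outside $G$ and renormalize. This gives $x'\in\operatorname{conv}G$ within $K^C\ell_j$ of $x_\tau$. Let $\hat x$ be the projection of $x_s$ onto $\operatorname{conv}G$, and put
$$H:=\nabla^2\psi_G(\hat x),\qquad w:=P_Gv_\tau-\nabla\psi_G(\hat x).$$
By Lemma 2.1(i), (2.2) and Taylor's formula,

$$
\|x'-\hat x\|\le K^CR,\qquad\|H(x'-\hat x)-w\|\le K^C\theta^2R. \tag{4.4}
$$

Let $W$ be spanned by the eigenvectors of $H$ with eigenvalues in $[-\theta,\theta]$, and let $m:=\dim W$. By (4.4), the component of $w$ in $W$ has norm at most $K^C\theta R$. This has probability at most $(K^C\theta)^m$, which proves (4.3) if $m\ge k$.

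Let $m<k$, and condition also on $w$. By (4.4), $w$ determines the component of $x'-\hat x$ orthogonal to $W$, up to an error $K^C\theta R$. Cover the possible components in $W$ by a net of mesh $\theta R$. This yields at most $(K^C/\theta)^m$ points $x''\in\operatorname{conv}G$, determined by $w$, one of which is within $K^C\theta R$ of $x_\tau$. For that point and all vertices $u$,
$$
\big|\pi_u(x_\tau,v_\tau)-\big[\pi_u(x'',P_Gv_\tau)-\langle\bar u,v_\tau\rangle\big]\big|\le K^C\theta R .
$$
Given $w$, the bracket is an affine function of $(I-P_G)v_\tau$, and this Gaussian vector is independent of $w$.

Consider the vertices $u$ with $G\cup\{u\}\in\Sigma$. By Lemma 2.1(ii), all their brackets are at least $-K^C\theta R$. By Lemma 4.3, $k$ of them have brackets at most $K^C\theta R$ and gradients with least singular value at least $K^{-4}$. Lemma 4.4 therefore bounds the probability in (4.3) by
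$$(K^C\theta)^m\,(K^C/\theta)^m\,(K^C\theta)^k.$$
Since $m<k$, this proves (4.3) with a larger $C$.

Now let $N:=\#\mathcal F_s(2\ell_{j-1}/3)$, which is known at time $s$. Let $k\ge1$ be minimal with $N\le K^{8k}$. Sum (4.3) over these $N$ faces and use (4.2). For $p$ large, outside an event of probability $K^{-3}$, we obtain on $\mathcal E$ that $\#\mathcal F_\tau(\ell_j)\le K^{4(k-1)}$. Consequently
$$
\#\mathcal F_\tau(\ell_j)\le\big(\#\mathcal F_\tau(\ell_{j-1})\big)^{1/2},
$$
and $\#\mathcal F_\tau(\ell_j)=1$ if $\#\mathcal F_\tau(\ell_{j-1})\le K^8$.

Since $\#\Sigma\le K^{4n}$, after $J$ scales we have $\#\mathcal F_\tau(\ell)=1$. The total failure probability is at most $19K^{-2}\le1/K$.

Both $G_\tau(\ell)$ and $\operatorname{supp}\lambda(x_\tau)$ belong to $\mathcal F_\tau(\ell)$, so they coincide. Any vertex that extends this face has $|\pi_u|>\ell$. Lemma 2.1(ii) with $\varepsilon=\ell^2$ excludes the negative sign. ∎

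*Proof of Theorem 1.2.* We work on the event of Proposition 4.5.

*Identification.* Consider a step from $x$ to $x^+$ with tilt $v'$ and stepsize $\gamma'\in\{\gamma,\gamma/2\}$. Suppose $x$ and $x^+$ are within $\ell^2$ of $x_\tau$, and $\|v'-v_\tau\|\le\ell^2$. By (4.1), the support of $\lambda(x^+)$ contains $G$. Any further vertex in it would have reduced cost at least $\ell-K^C\ell^2$, contradicting Lemma 2.1(i). So the support equals $G$.

If moreover $x\in\operatorname{conv}G$, optimality of $x^+$ within $\operatorname{aff}G$ gives

$$
(I+\gamma'\nabla^2g_G)(x^+-x)=-\gamma'\big(\nabla\psi_G(x)-P_Gv'\big). \tag{4.5}
$$

The matrix on the left is within $2/K$ of the identity.

*Curvature.* This part is void if $G$ is a single vertex. Let $x^0=x_{\tau-1},x^1,\dots$ be the first run at time $\tau$. By Lemma 4.2 with $L=1$, these points are within $K^{11}r$ of $x_\tau$. By identification, they all have support $G$. This includes $x^0$, which results from a step of length at most $\eta$.

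Put $Q:=I+\gamma\nabla^2g_G$. Let $\kappa$ be the least generalized eigenvalue in
$$\nabla^2\psi_G(x^0)e=\kappa Qe,\qquad\|e\|=1.$$
The vector $e$ can be chosen from $x_{\tau-1}$ and its support alone. Hence $|\langle e,\xi_\tau\rangle|\ge1/K$, except with probability $1/K$. Define
$$\alpha_i:=\langle Qe,x^i-x^0\rangle,\qquad\beta_i:=\langle e,\nabla\psi_G(x^i)-v_\tau\rangle.$$
By (2.2) and Lemma 2.1(i), $|\beta_0+r\langle e,\xi_\tau\rangle|\le K^C\eta$. After a change of sign of $e$, we have $\beta_0\ge r/(2K)$. By (4.5) and Taylor's formula,
$$
\alpha_{i+1}=\alpha_i-\gamma\beta_i,\qquad|\beta_i-\beta_0-\kappa\alpha_i|\le K^Cr^2,\qquad|\alpha_i|\le K^Cr .
$$
If $\kappa\le\theta$, induction gives $\alpha_i\le0$ and $\beta_i\ge r/(4K)$ for all $i$. Every step would then be longer than $\eta$, although the run terminates. Thus $\kappa>\theta$.

It follows that $\nabla^2\psi_G\succeq(\theta/4)I$ on the ball of radius $\ell^2$ around $x_\tau$ in $\operatorname{aff}G$. By (4.1), this ball lies in the relative interior of $\operatorname{conv}G$.

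*Local minimality.* Since $\|\nabla\psi_G(x_\tau)-P_Gv\|\le K^C\eta$, the function $\varphi_v$ has a minimizer $x^*$ on this ball, with $\|x^*-x_\tau\|\le\ell^3$.

Let $x\in D$ be close to $x^*$, with total weight $\varepsilon$ outside $G$. Delete this weight and renormalize to obtain $x'\in\operatorname{conv}G$. The weights of $x$ on $G$ are proportional to those of $x'$, so they contribute nothing to (2.1) at $x'$. With (4.1), we obtain
$$
\varphi_v(x)\ge\varphi_v(x')+\tfrac12\ell\varepsilon-K^C\varepsilon^2\ge\varphi_v(x^*)+\tfrac\theta8\|x'-x^*\|^2+\tfrac14\ell\varepsilon .
$$
So $x^*$ is a strict local minimizer of (P$_v$).

*Linear convergence.* Let $x\in\operatorname{conv}G$ satisfy $\|x-x^*\|\le2\ell^3$, and take a step with stepsize $\gamma/2$. Compare the proximal objective at $x^+$ and at $x_\tau$, and use (2.3) at $x_\tau$, which holds with stepsize $\gamma$. This gives
$$
\|x^+-x_\tau\|\le4\|x-x_\tau\|+2\gamma\|y+\nabla f(x)-v\|\le K^C\ell^3\le\ell^2 .
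$$
Hence $x^+\in\operatorname{conv}G$ and (4.5) holds. In the norm induced by $I+\frac\gamma2\nabla^2g_G$, the step reduces the distance to $x^*$ by a factor at most $1-\gamma\theta/16$. By induction, this applies to all iterates of Step 3. They reach accuracy $\epsilon$ within $1+K^{p+5}\log(1/\epsilon)$ steps.

*Oracle calls.* On $\mathcal E$, sufficient decrease bounds each run by $\eta^{-2}$ steps. Step 2 thus takes at most
$$4T\eta^{-2}\le\ell^{-14}=K^{14p(4J+2)}$$
steps, each with a bounded number of oracle calls. The failure probabilities add up to at most $4/K$. ∎

## 5 Concluding Remarks

Under Assumption 1 with polynomial $K$, a diffuse random tilt brings the oracle cost of local minimization down to $n^{O(\log n)}$, and in general no further. An $\epsilon$-stationary point of the same problem costs only $K^{O(1)}\epsilon^{-2}$ calls, by sufficient decrease and (2.3). The gap between stationarity and local minimality thus survives random perturbation, for the implicit AL method and for every other method built on the same oracles.

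The lower bound applies to (P), of which (P$_v$) is a special case. The upper bound is proved only for $c=\mathrm{Id}$, and its exponents are far too large for practical use. The hard instances need quadratic pieces in $g$ and exponentially many vertices. Our results do not decide whether the smoothed complexity is polynomial for explicitly given quadratic programs on a box or on a product of complementarity sets.
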